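\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\A}{\tilde{\mathbf{A}}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Depth-Independent Curvature Factors for Over-Squashing\\ in Riemannian Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over-squashing limits the influence that one node of a graph neural network (GNN) can have on a remote node. For features on a Riemannian manifold, the known sensitivity bound exceeds the Euclidean one by a factor $\beta^\ell$ at depth $\ell$, where $\beta>1$ in negative curvature. In this work, we show that this factor mixes three separate effects: variation of the curvature, outward scaling of the features, and disagreement between neighbors. The last of these can be controlled over all layers at once. For hyperbolic GNNs with mean aggregation, nonexpansive weights and a nonexpansive activation fixing the origin, we replace $\beta^\ell$ on every graph by a constant independent of depth. If $\beta^2\le 2$, the total sensitivity of a node is at most an explicit constant below $1.09$ for all graphs, depths and widths, and this constant is optimal. At large curvature, by contrast, a single such network overcomes over-squashing at every leaf of a binary tree.
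\end{abstract}

\section{Introduction}

A message-passing GNN updates each node from its neighbors, so a signal from a remote node is averaged with other signals many times before it arrives. The resulting loss of influence is known as \emph{over-squashing} \cite{alon}. It is commonly measured by the Jacobian of the output at node $i$ with respect to the input at node $j$. For Euclidean networks of depth $\ell$, this Jacobian is bounded by a product of Lipschitz constants and the entry $(\A^\ell)_{ij}$ of a power of the normalized adjacency matrix \cite{topping,digiovanni}.

Balla \cite{balla} extended this estimate to Riemannian GNNs (RGNNs), a generalization of the hyperbolic networks of Liu et al.\ \cite{liu}. The extension has an extra factor $\beta^\ell$, where $\beta=\sinh(R)/R$ for features within radius $R$ in a space of curvature $-1$. That paper leaves open whether this factor can offset the smallness of $(\A^\ell)_{ij}$.

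One special case is well understood. If the activation acts in the tangent space used for aggregation, then consecutive exponential and logarithmic maps cancel \cite{ganea,liu,khatir} and the factor $\beta$ is paid only once \cite[Section 5.2]{alvarado}. However, the architecture of \cite{liu,balla} applies the activation on the manifold, precisely to prevent this cancellation. A $1$-Lipschitz map of the manifold can have Lipschitz constant close to $\beta$ in tangent coordinates, so the cancellation argument returns $\beta^\ell$. Other recent work designs nonexpansive layers on Hadamard manifolds \cite{murari} or studies the embedding distortion of hyperbolic GNNs \cite{naddeo}. We know of no improvement to the sensitivity bound of \cite{balla}.

We derive bounds for general RGNNs in which $\beta$ gives way to a \emph{ratio} $\theta$ of two comparison functions. In hyperbolic space, with mean aggregation and weights of norm at most one, $\theta=1$. The remaining amplification arises from averaging features that disagree. Such averaging also pulls the features toward the reference point, and we find the exact rate at which lost radius can be exchanged for sensitivity. Our proof combines the random walk expansion of the Jacobian \cite{xu} with the Bellman function method for martingale inequalities \cite{burkholder,ntv}; the new ingredient is an explicit log-concave function adapted to the hyperbolic metric. We then construct networks showing that both $\theta$ and our depth-independent constant are optimal. For nonexpansive hyperbolic networks, the answer to the question of \cite{balla} turns out to depend on the radius. Compensation is impossible at every depth when $R\le1.49$, and it occurs on binary trees when $R=16$.

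\section{Riemannian GNNs}
\label{sec:model}

Appendix~\ref{app:geometry} collects the geometric facts that we use. Let $G=(V,E)$ be a finite undirected graph. The neighborhood $\mathcal N(i)$ includes $i$, and we put $d_i=|\mathcal N(i)|$ and $\operatorname{vol}(G)=\sum_i d_i$. The random walk matrix $\PP$ has entries $\PP_{ij}=1/d_i$ for $j\in\mathcal N(i)$ and zeros elsewhere. We treat two normalizations together by writing
\[
\A_{ij}=\psi_i\PP_{ij}/\psi_j .
\]
The choice $\psi_i=(d_i/\max_z d_z)^{1/2}$ is the symmetric normalization of \cite{balla}, and $\psi\equiv1$ is mean aggregation. They agree on regular graphs.

Let $(\M,g)$ be a complete connected Riemannian manifold of dimension $n$, with sectional curvature in $[k,K]$. Since $k$ is only a lower bound, we take $k\le0$. As in \cite{liu,balla}, layer $t\in\{0,\dots,\ell-1\}$ computes
\begin{equation}\label{eq:rgnn}
\x_i^{(t+1)}=\sigma\Big(\exp_\p\Big(\sum_{j\in\mathcal N(i)}\A_{ij}\W^{(t)}\log_\p\x_j^{(t)}\Big)\Big).
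\end{equation}
The reference point $\p=p(i,t)$ may depend on the node and the layer but not on the features. Its tangent space is identified isometrically with $\R^n$. The activation $\sigma:\M\to\M$ is $c_\sigma$-Lipschitz for the Riemannian distance $d_g$, and $\|\W^{(t)}\|_2\le w$. We name the tangent features, the \emph{messages}, and their averages:
\[
u_{ij}^{(t)}=\log_{p(i,t)}\x_j^{(t)},\qquad
m_{ij}^{(t)}=\W^{(t)}u_{ij}^{(t)}/\psi_j,\qquad
v_i^{(t)}=\sum_{j\in\mathcal N(i)}\PP_{ij}m_{ij}^{(t)} .
\]
The \emph{pre-activation} in \eqref{eq:rgnn} is then $\exp_\p(\psi_iv_i^{(t)})$. Throughout, $R>0$ is an upper bound on the norms of the messages.

We assume that $u_{ij}^{(t)}$ and $\psi_iv_i^{(t)}$ lie within the injectivity radius at $\p$, and that $|u_{ij}^{(t)}|<\pi/\sqrt K$ if $K>0$. We also assume that $\sigma$ is differentiable at the pre-activations through which the inputs under study reach the output. If $D\sigma$ fails to exist at some other pre-activation, we set it to zero there. This does not change the Jacobians in question.

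\section{Sensitivity Analysis}
\label{sec:sensitivity}

Write $\J_{ij}=\partial\x_i^{(\ell)}/\partial\x_j^{(0)}$, with norms and adjoints taken in the metric $g$. Define $s_\kappa(0)=1$ and, for $r>0$,
\[
s_\kappa(r)=\frac{\sinh(\sqrt{-\kappa}\,r)}{\sqrt{-\kappa}\,r}\quad(\kappa<0),\qquad
s_0(r)=1,\qquad
s_\kappa(r)=\frac{\sin(\sqrt{\kappa}\,r)}{\sqrt{\kappa}\,r}\quad(\kappa>0).
\]
Our point of comparison is \cite[Theorem 1]{balla}, in the form
\begin{equation}\label{eq:old}
\|\J_{ij}\|_2\le\Big(c_\sigma w\,s_k(r_{\exp})\max\{1,1/s_K(r_{\log})\}\Big)^{\ell}(\A^\ell)_{ij},
\end{equation}
where $r_{\exp}=\max|\psi_iv_i^{(t)}|\le R$ and $r_{\log}=\max|u_{ij}^{(t)}|$.\footnote{We have made two corrections. The induction in \cite{balla} needs the radii to be maximized over all nodes. Also, for $K>0$ the statement there has $s_K$ in place of $1/s_K$, and that version fails. On a sphere, take a regular graph, $\sigma=\mathrm{id}$, $\W=\mathbf I$ and equal features different from $\p$. Then $\|\J_{ij}\|_2=(\A^\ell)_{ij}$ although $s_K(r_{\log})<1$.}
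When $K\le0$, the curvature factor that \eqref{eq:old} assigns to radius $R$ is $\beta^\ell$, where
\[
\beta:=s_k(R).
\]

The bound \eqref{eq:old} estimates each differential in its worst direction. We instead keep track of directions. For $u,\xi\in\R^n$, let $\xi^\parallel$ and $\xi^\perp$ be the components of $\xi$ along $u$ and orthogonal to $u$, and put
\[
N(u,\xi)=\sqrt{|\xi^\parallel|^2+\frac{|\xi^\perp|^2}{s_k(|u|)^2}},\qquad
\Lambda(r)=\frac{1}{s_k(r)}\exp\int_0^r\frac{s_k(\rho)^2-1}{\rho}\,d\rho ,
\]
with $N(0,\xi)=|\xi|$. In a space of constant curvature $k$, the number $N(u,\xi)$ is the length at $\exp_\p u$ of a gradient whose normal coordinates are $\xi$. The following lemma controls this length under averaging. We write $\|X\|_{L^q}=(\E|X|^q)^{1/q}$.

\begin{lemma}\label{lem:average}
The function $\Lambda$ is nondecreasing, with $\Lambda(0)=1$. Let $m$ be a random vector with $|m|\le R$ and mean $v$, let $\xi\in\R^n$, and let $q\ge1$.
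\begin{enumerate}[(a)]
\item If $|m-v|\le\delta R$, then $\|N(m,\xi)\|_{L^q}\le e^{3q\beta^2(\beta^2-1)\delta^2}N(v,\xi)$.
\item If $q(\beta^2-1)\le1$, then $\displaystyle\Big\|\frac{N(m,\xi)}{\Lambda(|m|)}\Big\|_{L^q}\le\frac{N(v,\xi)}{\Lambda(|v|)}$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:lemma} contains the proof. To state the main theorem we need three quantities, all computed from the forward pass. With maxima over $i\in V$ and $j\in\mathcal N(i)$, let
\begin{gather*}
\theta=\Big(\prod_{t<\ell}\theta_t\Big)^{1/\ell},\qquad\text{where}\quad
\theta_t=\max\Big\{1,\ \max_{i,j}\frac{s_k(|m_{ij}^{(t)}|)}{s_K(|u_{ij}^{(t)}|)}\Big\},\\
\mathcal D=\sum_{t<\ell}\max_{i,j}\frac{|m_{ij}^{(t)}-v_i^{(t)}|^2}{R^2},\qquad
\omega=\max\Big\{1,\ \max_{1\le t<\ell}\max_{i,j}\frac{\Lambda(|m_{ij}^{(t)}|)}{\Lambda(|v_j^{(t-1)}|)}\Big\}.
\end{gather*}
Thus $\theta$ compares the two curvature bounds, $\mathcal D$ is the accumulated disagreement between neighbors, and $\omega$ records how far a layer pushes features outward. For $U\subseteq V$, define
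\[
\mathcal S_i(U)=\sup_{|\xi|=1}\sum_{j\in U}\frac{\psi_j}{\psi_i}|\J_{ij}^*\xi|,\qquad
\PP^\ell(i,U)=\sum_{j\in U}(\PP^\ell)_{ij}.
\]
If $\psi\equiv1$, then $\mathcal S_i(U)$ is the largest speed of $\x_i^{(\ell)}$ when each input in $U$ moves at unit speed. In particular $\mathcal S_i(\{j\})=\|\J_{ij}\|_2$, and we call $\mathcal S_i(V)$ the \emph{total sensitivity} of node $i$.

\begin{theorem}\label{thm:main}
For every RGNN \eqref{eq:rgnn}, all $i\in V$ and $U\subseteq V$, and all $q\ge1$,
\begin{equation}\label{eq:maina}
\mathcal S_i(U)\le e^{3q\beta^2(\beta^2-1)\mathcal D}\,(c_\sigma w\theta)^\ell\,\PP^\ell(i,U)^{1-1/q}.
\end{equation}
If $q(\beta^2-1)\le1$, then also
\begin{equation}\label{eq:mainb}
\mathcal S_i(U)\le\Lambda(R)\,\omega^{\ell-1}(c_\sigma w\theta)^\ell\,\PP^\ell(i,U)^{1-1/q}.
\end{equation}
\end{theorem}

The proof, given in Appendix~\ref{app:theorem}, uses the curvature bounds only along the geodesics traced by the forward pass. For $K<0$, the inequality $|u_{ij}^{(t)}|\ge\psi_{\min}|m_{ij}^{(t)}|/w$ and the monotonicity of $r\coth r$ give
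\begin{equation}\label{eq:theta}
\theta\le\max\Big\{1,\frac{s_k(R)}{s_K(\psi_{\min}R/w)}\Big\}<\beta .
\end{equation}
A negative upper curvature bound therefore lowers the rate, whereas it has no effect on \eqref{eq:old}. The prefactor in \eqref{eq:maina} stays bounded whenever $R$ stays bounded and the differences between neighboring messages are square-summable over the layers. For nonexpansive networks this is automatic.

\begin{corollary}\label{cor:main}
Suppose that all nodes and layers share one reference point $\p$, that $\sigma(\p)=\p$, and that $c_\sigma w\le1$. Then any bound $R$ on the first-layer messages is valid for all layers, $\mathcal D\le\operatorname{vol}(G)$, and $\omega=1$. Consequently, for a constant $C$ depending only on $G$ and $\beta$,
\begin{equation}\label{eq:fixed}
\|\J_{ij}\|_2\le C\,(c_\sigma w\theta)^\ell(\A^\ell)_{ij}\qquad\text{for all }\ell,i,j.
\end{equation}
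If in addition $\M$ is hyperbolic space, $\psi\equiv1$ and $w\le1$, then $\theta=1$. In that case, whenever $\beta^2\le2$,
\begin{equation}\label{eq:uniform}
\mathcal S_i(U)\le\Lambda(R)(c_\sigma w)^\ell\quad\text{for all }U,\qquad
\|\J_{ij}\|_2\le\Lambda(R)(c_\sigma w)^\ell\,(\A^\ell)_{ij}^{\,2-\beta^2}.
\end{equation}
\end{corollary}

The corollary covers ReLU applied to the coordinates of the Poincar\'e ball. This map is $1$-Lipschitz in the Euclidean metric and does not increase the conformal factor, so $c_\sigma=1$.

The condition $\beta^2\le2$ reads $\sqrt{-k}\,R\le1.491\ldots$, and in this range
\[
\Lambda(R)=1+\tfrac1{60}k^2R^4+O(|k|^3R^6),\qquad \Lambda(R)<1.09 .
\]
For the total sensitivity, a factor that can be as large as $2^{\ell/2}$ in \eqref{eq:old} thus becomes $1.09$. For a single pair, the inequalities $\Lambda(R)\le\beta$ and $\beta^2-1\le3\log\beta$ show that \eqref{eq:uniform} improves on the factor $\beta^\ell$ once $\ell\ge1+3\log(1/(\A^\ell)_{ij})$. Moreover, if $\beta^2<2$, then $\|\J_{ij}\|_2$ tends to zero with $(\A^\ell)_{ij}$, uniformly over all graphs and depths. In this regime no number of layers lets curvature remove a bottleneck.

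\section{Tightness Results}

We next examine which parts of these bounds can be improved. By a \emph{plain network of radius $R$} we mean an RGNN on a regular graph with features in the hyperbolic plane of curvature $-1$, a single reference point $\p$, weights $\W^{(t)}=\mathbf I$, a $1$-Lipschitz activation fixing $\p$, and inputs within distance $R$ of $\p$. Corollary~\ref{cor:main} applies to these networks with $c_\sigma=w=\theta=1$.

\begin{theorem}\label{thm:tight}
Let $\varepsilon>0$.
\begin{enumerate}[(i)]
\item Let $k\le0$, $K\ge k$ and $w,\rho>0$, with $\max\{1,w\}\rho<\pi/\sqrt K$ if $K>0$. For every $\ell$ there is an RGNN on a manifold with curvature in $[k,K]$, with a single reference point $\p=\sigma(\p)$, with $c_\sigma=1/w$, and with inputs at distance $\rho$ from $\p$, such that on every graph with $\psi\equiv1$ and for all $i,j$,
\[
\|\J_{ij}\|_2\ge(1-\varepsilon)\max\Big\{1,\frac{s_k(w\rho)}{s_K(\rho)}\Big\}^{\ell}(\A^\ell)_{ij}.
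\]
\item For every $R>0$, some plain network of radius $R$ has $\mathcal S_i(U)\ge\Lambda(R)-\varepsilon$ for some $i$ and $U$.
\item For all $R>0$, $\Delta\ge3$ and $\ell\ge1$, some plain network of radius $R$ on a $\Delta$-regular graph has a pair $i,j$ with $(\A^\ell)_{ij}=(\Delta+1)^{-\ell}$ and
\[
\|\J_{ij}\|_2\ge(1-\varepsilon)\,s_{-1}(\mu_\Delta R)^\ell(\A^\ell)_{ij},\qquad
\mu_\Delta=\Big(\frac{2}{1+\Delta^4/(\Delta-2)^4}\Big)^{1/2}.
\]
\item There is one activation with the following property. For every $\ell$, a plain network of radius $16$ with this activation, on a $3$-regular graph, has $\|\J_{ij}\|_2\ge45^\ell$ for all $2^\ell$ leaves $j$ of a binary tree of depth $\ell$ rooted at $i$. For these pairs $(\A^\ell)_{ij}=4^{-\ell}$.
\end{enumerate}
\end{theorem}

Part (iv) is worked out in Appendix~\ref{app:example}, and the other parts in Appendix~\ref{app:tight}. By (i), the rate $\theta$ in \eqref{eq:fixed} is optimal for all curvature bounds with $k\le0$. By (ii), $\Lambda(R)$ is the exact supremum of $\mathcal S_i(U)$ over plain networks when $\beta^2\le2$.

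Part (iii) explains the form of our bounds. Since $\mu_\Delta\to1$ as $\Delta\to\infty$, no estimate $C\beta_0^\ell(\A^\ell)_{ij}$ with $\beta_0<\beta$ holds uniformly over graphs. An improvement of the rate must let the constant depend on the graph, as \eqref{eq:fixed} does, or weaken the dependence on $(\A^\ell)_{ij}$, as \eqref{eq:uniform} does. Taking $\Delta=3$ shows that the exponent in \eqref{eq:uniform} must fall short of $1$ by at least $\log_4 s_{-1}(R/\sqrt{41})$. This quantity and our loss $\beta^2-1$ are both of order $R^2$.

Finally, (iv) shows that \eqref{eq:uniform} needs a restriction on the radius. It also shows that the compensation on binary trees proposed in \cite{balla} can occur, and that weights of norm one suffice.

\section{Discussion}

Theorem~\ref{thm:main} identifies where the sensitivity of an RGNN comes from. A gap between the curvature bounds, or an outward scaling of the features, can contribute a factor at every layer. Constant negative curvature alone contributes only while neighbors disagree, and a nonexpansive network has a finite supply of disagreement. When $\beta^2\le2$, the most that this supply can yield is exactly $\Lambda(R)$.

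Several questions remain. The sensitivity of plain networks is uniformly bounded for $R\le1.49$ and unbounded for $R\ge16$, but we have not located the threshold. We do not claim that the dependence on $\operatorname{vol}(G)$ is optimal, and we make no use of a positive lower curvature bound. As in \cite{balla}, the reference points do not depend on the features. Lastly, our lower bounds use specially designed activations and inputs. They describe what the architecture permits, and it is open whether training finds such networks.

\begin{thebibliography}{99}
\bibitem{alon} U. Alon and E. Yahav. On the bottleneck of graph neural networks and its practical implications. \emph{ICLR}, 2021.
\bibitem{topping} J. Topping, F. Di Giovanni, B. P. Chamberlain, X. Dong, and M. M. Bronstein. Understanding over-squashing and bottlenecks on graphs via curvature. \emph{ICLR}, 2022.
\bibitem{digiovanni} F. Di Giovanni, L. Giusti, F. Barbero, G. Luise, P. Li\`o, and M. M. Bronstein. On over-squashing in message passing neural networks: The impact of width, depth, and topology. \emph{ICML}, 2023.
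\bibitem{balla} J. Balla. Over-squashing in Riemannian graph neural networks. arXiv:2311.15945, 2023.
\bibitem{liu} Q. Liu, M. Nickel, and D. Kiela. Hyperbolic graph neural networks. \emph{NeurIPS}, 2019.
\bibitem{ganea} O.-E. Ganea, G. B\'ecigneul, and T. Hofmann. Hyperbolic neural networks. \emph{NeurIPS}, 2018.
\bibitem{khatir} M. Khatir, N. Choudhary, S. Choudhury, K. Agarwal, and C. K. Reddy. A unification framework for Euclidean and hyperbolic graph neural networks. arXiv:2206.04285, 2022.
\bibitem{alvarado} N. Alvarado. What survives composition? A survey of hyperbolic neural networks, dynamics, and evidence. arXiv:2611.36639, 2026.
\bibitem{murari} D. Murari, M. Ghirardelli, B. Adcock, E. Celledoni, B. Owren, and C.-B. Sch\"onlieb. 1-Lipschitz neural networks on Hadamard manifolds. arXiv:2607.19335, 2026.
\bibitem{naddeo} D. Naddeo, J. Linkerh\"agner, N. Toschi, G. Skenderi, and V. Lachi. Hyperbolic graph neural networks under the microscope: The role of geometry--task alignment. arXiv:2602.01828, 2026.
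\bibitem{xu} K. Xu, C. Li, Y. Tian, T. Sonobe, K. Kawarabayashi, and S. Jegelka. Representation learning on graphs with jumping knowledge networks. \emph{ICML}, 2018.
\bibitem{burkholder} D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Ann. Probab.} 12:647--702, 1984.
\bibitem{ntv} F. Nazarov, S. Treil, and A. Volberg. The Bellman functions and two-weight inequalities for Haar multipliers. \emph{J. Amer. Math. Soc.} 12:909--928, 1999.
\bibitem{petersen} P. Petersen. \emph{Riemannian Geometry}. Third edition, Springer, 2016.
\bibitem{erdos} P. Erd\H{o}s and H. Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe} 12:251--257, 1963.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.
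\end{thebibliography}

\appendix

\section{Riemannian Geometry}
\label{app:geometry}

\subsection{Comparison of Metrics}

For $u,\eta\in\R^n$, decompose $\eta$ along $u$ and orthogonally to $u$, and set
\[
|\eta|_{\kappa,u}^2=|\eta^\parallel|^2+s_\kappa(|u|)^2|\eta^\perp|^2,\qquad |\eta|_{\kappa,0}=|\eta|.
\]
This is the metric of constant curvature $\kappa$ in normal coordinates. The norm $N(u,\cdot)$ is dual to $|\cdot|_{k,u}$.

We use the Gauss lemma and the Rauch comparison theorem \cite{petersen} in the following form. Let $u$ lie within the injectivity radius at $\p$, and let the sectional curvature along $\tau\mapsto\exp_\p(\tau u)$, $0\le\tau\le1$, lie in $[k,K]$. Then
\begin{equation}\label{eq:rauch}
|\eta|_{K,u}\le|D\exp_\p(u)\eta|\le|\eta|_{k,u},
\end{equation}
where the lower bound requires $|u|<\pi/\sqrt K$ if $K>0$. At $\exp_\p u$, we call the direction of this geodesic \emph{radial} and the orthogonal directions \emph{tangential}.

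\subsection{Lipschitz Maps with Prescribed Differentials}

Our constructions use the following cut-and-paste argument.

\begin{lemma}\label{lem:twist}
Let $\sigma_0:\M\to\M$ be $c_0$-Lipschitz, let $c>c_0$, and let $Y\subset\M$ be finite. For each $\y\in Y$, let $L_\y:\mathcal T_\y\M\to\mathcal T_{\sigma_0(\y)}\M$ be linear with $\|L_\y\|_2<c$. Then there is a $c$-Lipschitz map $\sigma$, smooth near $Y$, with $\sigma(\y)=\sigma_0(\y)$ and $D\sigma(\y)=L_\y$ for all $\y\in Y$.
\end{lemma}

\begin{proof}
Choose $\epsilon\in(0,1)$ with $(1+\epsilon)^2\max\{c_0/(1-\epsilon),\|L_\y\|_2\}\le c$ for all $\y\in Y$. Choose $\tau>0$ so small that the closed balls $B(\y,\tau)$ are disjoint and strictly convex, and that normal coordinates on $B(\y,\tau)$ and $B(\sigma_0(\y),c\tau)$ change lengths by a factor of at most $1+\epsilon$. Put $\sigma=\sigma_0$ outside the balls $B(\y,\tau)$, and inside them put
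\[
\sigma(\exp_\y z)=
\begin{cases}
\sigma_0\Big(\exp_\y\Big(\dfrac{|z|-\epsilon\tau}{(1-\epsilon)|z|}\,z\Big)\Big), & \epsilon\tau\le|z|\le\tau,\\[2ex]
\exp_{\sigma_0(\y)}\big(\min\{1,\epsilon\tau/|z|-1\}\,L_\y z\big), & |z|\le\epsilon\tau .
\end{cases}
\]
The pieces agree on their common boundaries. The two radial rescalings of $z$ have Lipschitz constants $1/(1-\epsilon)$ and $1$. Each piece therefore multiplies lengths of curves by at most $c$, and subdividing a minimizing geodesic shows that $\sigma$ is $c$-Lipschitz. For $|z|\le\epsilon\tau/2$ we have $\sigma(\exp_\y z)=\exp_{\sigma_0(\y)}(L_\y z)$.
\end{proof}

\section{Example: Reaching Every Leaf of a Binary Tree}
\label{app:example}

Here we prove Theorem~\ref{thm:tight}(iv). Let $e_1,e_2$ be an orthonormal basis at $\p$ in the hyperbolic plane, and define
\[
h\big(\exp_\p(r\cos\phi\,e_1+r\sin\phi\,e_2)\big)=-\log(\cosh r-\sinh r\cos\phi).
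\]
By the hyperbolic law of cosines, $h$ is the limit of $\tau-d_g(\cdot,\exp_\p(\tau e_1))$ as $\tau\to\infty$. It is thus the negative of a Busemann function, and is $1$-Lipschitz. (See \cite{murari} for another use of Busemann functions in nonexpansive layers.) Put
\[
\mathbf a=\exp_\p(16e_1),\qquad \mathbf b=\exp_\p(2e_2),\qquad \y=\exp_\p(8e_1+e_2).
\]
Let $\varphi$ be the signed distance to the geodesic line through $\p$ and $\y$. The activation is
\[
\sigma(\x)=
\begin{cases}
\exp_\p\big(h(\x)\,e_1\big), & h(\x)\ge0,\\
\exp_\p\big(\max\{0,\min\{-h(\x),\,2+\varphi(\x)\}\}\,e_2\big), & h(\x)\le0 .
\end{cases}
\]
On each of the two regions, $\sigma$ is a $1$-Lipschitz function followed by a unit-speed geodesic. If $h(\x)\ge0\ge h(\x')$, then $d_g(\sigma(\x),\sigma(\x'))\le h(\x)-h(\x')\le d_g(\x,\x')$. Hence $\sigma$ is $1$-Lipschitz. It fixes $\p$ and $\mathbf a$.

At $\y$ we have $r=\sqrt{65}$, $\sinh r>1490$ and $1-\cos\phi\ge\frac12\sin^2\phi=\frac1{130}$. So $e^{-h(\y)}>1490/130>e^2$. It follows that $\sigma=\exp_\p((2+\varphi)e_2)$ near $\y$. In particular $\sigma(\y)=\mathbf b$, and $D\sigma(\y)$ annihilates the radial direction and sends a unit tangential vector to a unit radial vector at $\mathbf b$.

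Finite $\Delta$-regular graphs of arbitrarily large girth exist for every $\Delta\ge3$ \cite{erdos}. Take a $3$-regular graph of girth greater than $2\ell+1$, and in it a complete binary tree of depth $\ell$ with root $i$. Give the leaves the input $\mathbf b$ and all other nodes the input $\mathbf a$. After $t$ layers, every node at distance more than $t$ from the leaves still has feature $\mathbf a$. We claim that the tree nodes of depth $\ell-t$ have feature $\mathbf b$. If this holds for some $t<\ell$, then a tree node of depth $\ell-t-1$ receives $\mathbf b$ from its two children and $\mathbf a$ from itself and its third neighbor. Its pre-activation is $\y$, so its next feature is $\mathbf b$. The claim follows by induction.

Each leaf $j$ is joined to $i$ by exactly one walk of length $\ell$, and every step of that walk has the differential $\frac14D\sigma(\y)\,D\exp_\p(8e_1+e_2)\,D\log_\p(\mathbf b)$. The logarithm sends the unit radial vector at $\mathbf b$ to $e_2$, whose component orthogonal to $8e_1+e_2$ has length $8/\sqrt{65}$. This radial vector is therefore an eigenvector of the step, with an eigenvalue of modulus
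\[
\frac14\cdot\frac{\sinh\sqrt{65}}{\sqrt{65}}\cdot\frac8{\sqrt{65}}>\frac{2\cdot1490}{65}>45 .
\]
Hence $\|\J_{ij}\|_2\ge45^\ell$. \qed

\section{Proof of Lemma \ref{lem:average}}
\label{app:lemma}

If $k=0$, then $N(u,\xi)=|\xi|$ and $\Lambda\equiv1$, and there is nothing to prove. By rescaling and homogeneity we may otherwise assume that $k=-1$ and $|\xi|=1$. Write $s=s_{-1}$ and define $T$ by $s(r)^2=1+r^2T(r^2)$, so that
\[
T(z)=\sum_{h\ge0}t_hz^h,\qquad t_h=\frac{2^{2h+3}}{(2h+4)!}.
\]
We have $t_0=\frac13$ and $(h+1)t_{h+1}/t_h=\frac{4(h+1)}{(2h+5)(2h+6)}\le\frac13$. Comparing coefficients gives $T'\le T/3$ and $T''\le T'/3$ on $[0,\infty)$. Since $T\ge\frac13$,
\begin{equation}\label{eq:T}
0\le T'\le T^2,\qquad T''\le TT'.
\end{equation}
The definitions of $N$ and $\Lambda$ become
\begin{equation}\label{eq:NLambda}
N(u,\xi)^2=\frac{1+T(|u|^2)\langle u,\xi\rangle^2}{s(|u|)^2},\qquad
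\log\Lambda(r)=\frac12\int_0^{r^2}T(z)\,dz-\log s(r).
\end{equation}
The proof rests on the function
\[
f(u):=\log\frac{N(u,\xi)}{\Lambda(|u|)}
=\frac12\log\big(1+T(|u|^2)\langle u,\xi\rangle^2\big)-\frac12\int_0^{|u|^2}T(z)\,dz .
\]

\begin{lemma}\label{lem:bellman}
For every $u\in\R^n$ there is a symmetric matrix $Q$ with $0\preceq Q\preceq T(|u|^2)\mathbf I$ such that $\nabla f(u)=-Qu$ and $\nabla^2f(u)\preceq-Q$.
\end{lemma}

\begin{proof}
Evaluate $T$ and its derivatives at $|u|^2$, and put
\[
y=\langle u,\xi\rangle,\qquad H=1+Ty^2,\qquad \alpha=Ty^2/H\in[0,1),\qquad \lambda=T'/T\in[0,T].
\]
Note that $1/H=1-\alpha$. Let $Q$ have eigenvalue $\alpha(T-\lambda)$ on $\xi$ and eigenvalue $T-\lambda\alpha$ on the orthogonal complement of $\xi$. Both eigenvalues lie in $[0,T]$.

Fix $e\in\R^n$, put $a=\langle u,e\rangle$ and $b=\langle\xi,e\rangle$, and let dots denote derivatives in the direction $e$. Then
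\[
\dot H=2T'y^2a+2Tyb,\qquad
\ddot H=4T''y^2a^2+2T'y^2|e|^2+8T'yab+2Tb^2 .
\]
The first derivative of $f$ is given by
\[
-\dot f=Ta-\frac{\dot H}{2H}=(T-\lambda\alpha)a-T(1-\alpha)yb
=(T-\lambda\alpha)(a-yb)+\alpha(T-\lambda)yb=\langle Qu,e\rangle .
\]
For the second derivative,
\begin{align*}
-\ddot f&=T|e|^2+2T'a^2-\frac{\ddot H}{2H}+\frac{\dot H^2}{2H^2}\\
&=(T-\lambda\alpha)|e|^2-T(1-\alpha)(1-2\alpha)b^2
+2\Big(T'-\alpha\frac{T''}{T}+\lambda^2\alpha^2\Big)a^2-4T'(1-\alpha)^2yab\\
&=\langle Qe,e\rangle+2T\alpha(1-\alpha)b^2
+2\Big(T'-\alpha\frac{T''}{T}+\lambda^2\alpha^2\Big)a^2-4T'(1-\alpha)^2yab .
\end{align*}
By \eqref{eq:T} and the identity $\alpha=Ty^2(1-\alpha)$,
\[
T\alpha(1-\alpha)=T^2(1-\alpha)^2y^2\ge T'(1-\alpha)^2y^2,\qquad
T'-\alpha\frac{T''}{T}\ge T'(1-\alpha)\ge T'(1-\alpha)^2 .
\]
Hence $-\ddot f\ge\langle Qe,e\rangle+2T'(1-\alpha)^2(a-yb)^2\ge\langle Qe,e\rangle$.
\end{proof}

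\begin{proof}[Proof of Lemma~\ref{lem:average}]
By Lemma~\ref{lem:bellman}, $f$ is concave. The function $r\mapsto f(r\xi)=-\log\Lambda(|r|)$ is therefore even and concave, so $\Lambda$ is nondecreasing. Clearly $\Lambda(0)=1$. Put $B=\beta^2-1=R^2T(R^2)$, and work on the ball $|u|\le R$.

\underline{Part (b).} The Cauchy--Schwarz inequality for $Q$ gives, in every direction $e$,
\[
\dot f^{\,2}=\langle Qu,e\rangle^2\le\langle Qu,u\rangle\langle Qe,e\rangle\le B\,(-\ddot f).
\]
If $qB\le1$, the second derivative $qe^{qf}(\ddot f+q\dot f^{\,2})$ of $e^{qf}$ is nonpositive. So $e^{qf}$ is concave on the ball, and Jensen's inequality proves (b).

\underline{Part (a).} Let $F(u)=\log N(u,\xi)=f(u)+\log\Lambda(|u|)$. Lemma~\ref{lem:bellman} gives $|\nabla f|\le B/R$, and \eqref{eq:NLambda} gives
\begin{equation}\label{eq:Lambdaprime}
0\le(\log\Lambda)'(r)\le rT(r^2).
\end{equation}
Thus $|\nabla F|\le2B/R$. The function $\log s$ is increasing with second derivative $r^{-2}-\sinh^{-2}r>0$, so $\log s(|u|)$ is convex. Since $f$ is concave, the Hessian of $F$ is at most that of $\frac12\int_0^{|u|^2}T$. By \eqref{eq:T},
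\[
\nabla^2F\preceq(T+2T'|u|^2)\,\mathbf I\preceq\frac{B+2B^2}{R^2}\,\mathbf I .
\]
Taylor's theorem now gives $F(m)\le F(v)+X+(B/2+B^2)\delta^2$, where $X=\langle\nabla F(v),m-v\rangle$ has mean zero and $|X|\le2B\delta$. Hoeffding's lemma \cite{hoeffding} states that $\E e^{qX}\le e^{q^2c^2/2}$ whenever $\E X=0$ and $|X|\le c$. Therefore
\[
\|N(m,\xi)\|_{L^q}\le N(v,\xi)\,e^{(2qB^2+B^2+B/2)\delta^2}\le N(v,\xi)\,e^{3qB(B+1)\delta^2}.\qedhere
\]
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:main}}
\label{app:theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a unit vector $\xi$ at $\x_i^{(\ell)}$. Let $i_\ell=i,i_{\ell-1},\dots,i_0$ be a random walk with transition matrix $\PP$, indexed backward. Along the walk, abbreviate
\[
\p_t=p(i_{t+1},t),\qquad u_t=u^{(t)}_{i_{t+1}i_t},\qquad m_t=m^{(t)}_{i_{t+1}i_t},\qquad v_t=v^{(t)}_{i_{t+1}} .
\]
We backpropagate $\xi$ by setting $\zeta_\ell=\xi$ and
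\[
\xi_t=\big(D\sigma\circ D\exp_{\p_t}(\psi_{i_{t+1}}v_t)\big)^*\zeta_{t+1},\qquad
\zeta_t=\big(\W^{(t)}D\log_{\p_t}(\x_{i_t}^{(t)})\big)^*\xi_t ,
\]
where $D\sigma$ is evaluated at the pre-activation of node $i_{t+1}$ in layer $t$.

The chain rule expresses $\J_{ij}$ as a sum over walks from $i$ to $j$. The product of the entries of $\A$ along such a walk is $\psi_i/\psi_j$ times its probability. Hence $(\psi_j/\psi_i)\J_{ij}^*\xi=\E[\zeta_0\mathbf 1_{i_0=j}]$, and H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_{j\in U}\frac{\psi_j}{\psi_i}|\J_{ij}^*\xi|
\le\E\big[|\zeta_0|\mathbf 1_{i_0\in U}\big]
\le\|\zeta_0\|_{L^q}\,\PP^\ell(i,U)^{1-1/q}.
\end{equation}
We estimate $\|\zeta_0\|_{L^q}$ by splitting each layer into three steps.

\underline{Step 1: activation and exponential map.} Since $\psi\le1$ and $s_k$ is nondecreasing, \eqref{eq:rauch} gives $|D\sigma\,D\exp_{\p_t}(\psi_{i_{t+1}}v_t)\eta|\le c_\sigma|\eta|_{k,v_t}$ for all $\eta$. By duality,
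\begin{equation}\label{eq:step1}
N(v_t,\xi_t)\le c_\sigma|\zeta_{t+1}| .
\end{equation}

\underline{Step 2: weights and logarithmic map.} Write $\W=\W^{(t)}$ and decompose $\eta=\eta^\parallel+\eta^\perp$ with respect to $u_t$. The vector $\W\eta^\parallel$ is a multiple of $m_t$. So the component of $\W\eta$ orthogonal to $m_t$ has length at most $w|\eta^\perp|$. As $s_k\ge1$,
\begin{align*}
|\W\eta|_{k,m_t}^2&\le|\W\eta|^2+\big(s_k(|m_t|)^2-1\big)w^2|\eta^\perp|^2\\
&\le w^2\big(|\eta^\parallel|^2+s_k(|m_t|)^2|\eta^\perp|^2\big)\le w^2\theta_t^2|\eta|_{K,u_t}^2 .
\end{align*}
This also holds when $m_t=0$. If $\eta$ is the image of a tangent vector $Z$ under $D\log_{\p_t}$, then $|\eta|_{K,u_t}\le|Z|$ by \eqref{eq:rauch}. By duality,
\begin{equation}\label{eq:step2}
|\zeta_t|\le w\theta_t\,N(m_t,\xi_t).
\end{equation}

\underline{Step 3: aggregation.} Condition on $i_\ell,\dots,i_{t+1}$. Then $\xi_t$ and $v_t$ are fixed, and $m_t$ has mean $v_t$. So Lemma~\ref{lem:average} applies conditionally, and we may take expectations of its $q$-th powers.

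Let $\delta_t^2$ be the $t$-th summand of $\mathcal D$. Lemma~\ref{lem:average}(a), combined with \eqref{eq:step1} and \eqref{eq:step2}, yields
\[
\|\zeta_t\|_{L^q}\le c_\sigma w\theta_t\,e^{3q\beta^2(\beta^2-1)\delta_t^2}\,\|\zeta_{t+1}\|_{L^q}.
\]
Iterating this inequality and substituting in \eqref{eq:holder} proves \eqref{eq:maina}.

Now suppose that $q(\beta^2-1)\le1$, and put
\[
X_t=\frac{N(m_t,\xi_t)}{\Lambda(|m_t|)},\qquad Y_t=\frac{N(v_t,\xi_t)}{\Lambda(|v_t|)}.
\]
Lemma~\ref{lem:average}(b) gives $\|X_t\|_{L^q}\le\|Y_t\|_{L^q}$. For $t\ge1$, the message $m_t$ is sent by the node $i_t$, whose previous average is $v_{t-1}$. Hence $\Lambda(|m_t|)\le\omega\Lambda(|v_{t-1}|)$. Together with \eqref{eq:step1}, \eqref{eq:step2} and the monotonicity of $\Lambda$, this gives the pointwise bounds
\[
|\zeta_0|\le w\theta_0\Lambda(R)X_0,\qquad
Y_{t-1}\le c_\sigma w\theta_t\,\omega X_t\quad(1\le t<\ell),\qquad
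Y_{\ell-1}\le c_\sigma .
\]
It follows that $\|\zeta_0\|_{L^q}\le\Lambda(R)\omega^{\ell-1}(c_\sigma w\theta)^\ell$, and \eqref{eq:holder} proves \eqref{eq:mainb}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Since $\sigma(\p)=\p$, we have $d_g(\p,\x_j^{(t+1)})\le c_\sigma\psi_j|v_j^{(t)}|$. Therefore
\begin{equation}\label{eq:shrink}
|m_{ij}^{(t+1)}|\le c_\sigma w|v_j^{(t)}|\le|v_j^{(t)}|.
\end{equation}
So $\omega=1$, and the largest message norm does not increase with $t$.

Let $\mathcal E_t=\sum_i\sum_{j\in\mathcal N(i)}|m_{ij}^{(t)}|^2$ for $t<\ell$, and let $\mathcal E_\ell=0$. Each node $j$ lies in $d_j$ neighborhoods, so \eqref{eq:shrink} implies
\[
\mathcal E_{t+1}\le\sum_jd_j|v_j^{(t)}|^2
=\mathcal E_t-\sum_i\sum_{j\in\mathcal N(i)}|m_{ij}^{(t)}-v_i^{(t)}|^2
\le\mathcal E_t-R^2\delta_t^2 .
\]
Summing over $t$ gives $\mathcal D\le\mathcal E_0/R^2\le\operatorname{vol}(G)$.

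On each component of $G$ the walk is irreducible and aperiodic, so its powers converge to a matrix with positive entries. Hence the nonzero entries of all powers of $\PP$ are bounded below by some $c_G>0$. If $(\PP^\ell)_{ij}=0$, then $\J_{ij}=0$. Otherwise \eqref{eq:maina} with $q=1$ gives \eqref{eq:fixed} with $C=c_G^{-1}e^{3\beta^2(\beta^2-1)\operatorname{vol}(G)}$.

If $k=K<0$, $\psi\equiv1$ and $w\le1$, then $|m_{ij}^{(t)}|\le|u_{ij}^{(t)}|$, so $\theta=1$. The two bounds in \eqref{eq:uniform} are then \eqref{eq:mainb} with $q=1$ and with $q=1/(\beta^2-1)$.
\end{proof}

\section{Proof of Theorem \ref{thm:tight}}
\label{app:tight}

Part (iv) was proved in Appendix~\ref{app:example}. In each remaining part we fix $\lambda\in(0,1)$, choose a map $\sigma_0$ fixing $\p$, and obtain $\sigma$ from Lemma~\ref{lem:twist}. We always include $\p$ in $Y$, and we set $L_\y=0$ wherever $L_\y$ is not specified.

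\begin{proof}[Proof of (i)]
We need a manifold with two orthonormal pairs $(e_1,e_2)$ and $(e_1',e_2')$ at $\p$ such that
\[
|D\exp_\p(re_1)e_2|=s_K(r),\qquad |D\exp_\p(re_1')e_2'|=s_k(r).
\]
If $K\ge0$, take the product of the simply connected surfaces of curvatures $K$ and $k$, with one pair tangent to each factor. If $K<0$, take $\R^3$ with the metric
\[
dx_1^2+e^{2\sqrt{-K}x_1}dx_2^2+e^{2\sqrt{-k}x_1}dx_3^2 .
\]
Its curvature operator is diagonal on the coordinate planes, with eigenvalues $K$, $k$ and $-\sqrt{kK}$. The normalized coordinate fields are parallel along the $x_1$-axis. So the Jacobi equation shows that $e_1=e_1'=\partial_1$, $e_2=\partial_2$ and $e_2'=\partial_3$ have the required property at $\p=0$. In both cases the sectional curvature lies in $[k,K]$.

Let $\W^{(t)}=wO$, where $O$ is orthogonal and sends $(e_1,e_2)$ to $(e_1',e_2')$. The map $\sigma_0(\y)=\exp_\p(\lambda w^{-1}d_g(\p,\y)e_1)$ is $(\lambda/w)$-Lipschitz. Give every node the input $\exp_\p(\rho e_1)$ and put $\rho_t=\lambda^t\rho$. In layer $t$ all features equal $\exp_\p(\rho_te_1)$, and all pre-activations equal $\y_t=\exp_\p(w\rho_te_1')$.

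The map $D\exp_\p\circ\W^{(t)}\circ D\log_\p$ stretches the radial direction by $w$, and the direction corresponding to $e_2$ by $ws_k(w\rho_t)/s_K(\rho_t)$. Let $Z_t$ be a unit vector in whichever of these directions is stretched more. The points $\y_t$ are distinct, so we may apply Lemma~\ref{lem:twist} with $c=1/w$ and with $L_{\y_t}$ equal to $\lambda/w$ times an isometry that aligns the image of $Z_t$ with $Z_{t+1}$. All walks carry the same product of differentials. Hence
\[
\|\J_{ij}\|_2\ge(\A^\ell)_{ij}\prod_{t<\ell}\lambda\max\Big\{1,\frac{s_k(w\rho_t)}{s_K(\rho_t)}\Big\},
\]
and it suffices to take $\lambda$ close to $1$.
\end{proof}

In the last two proofs, $s=s_{-1}$ and $\sigma_0(\y)=\exp_\p(\lambda\log_\p\y)$. This map is $\lambda$-Lipschitz on the hyperbolic plane by \eqref{eq:rauch}, and we use Lemma~\ref{lem:twist} with $c=1$. The graph is $\Delta$-regular with girth greater than $2\ell+1$, so the ball of radius $\ell$ around $i$ is a tree.

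\begin{proof}[Proof of (ii)]
Identify $\R^2$ with $\mathbb C$, and let $T$ be as in Appendix~\ref{app:lemma}. For radii $0<\rho_0<\dots<\rho_\ell=R$, put
\[
g_h=\frac{s(\rho_{h-1})}{s(\rho_h)}\sqrt{1+T(\rho_h^2)(\rho_h^2-\rho_{h-1}^2)},\qquad 1\le h\le\ell .
\]
As $\rho_0$ and the mesh tend to zero, $\sum_h\log g_h$ tends to $\frac12\int_0^{R^2}T-\log s(R)=\log\Lambda(R)$. Fix radii with $\prod_hg_h>\Lambda(R)-\varepsilon$, and set $\phi_h=\arccos(\rho_{h-1}/\rho_h)$. After a small perturbation, $\pi,\phi_1,\dots,\phi_\ell$ are linearly independent over $\mathbb Q$.

For a string $I\in\{\pm1\}^h$ with $0\le h\le\ell$, define
\[
z_I=\rho_h\exp\big(\mathrm i(I_1\phi_1+\dots+I_h\phi_h)\big).
\]
For $h<\ell$, the two extensions $I\pm$ of $I$ satisfy $z_I=\frac12(z_{I+}+z_{I-})$. The differences $z_{I\pm}-z_I$ are orthogonal to $z_I$ and have squared length $\rho_{h+1}^2-\rho_h^2$. Let $\y_I=\exp_\p(\lambda^{\ell-h-1}z_I)$ for $h<\ell$. These points are distinct, because their radii increase with $h$ and their angles are distinct for fixed $h$.

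First consider an idealized computation on the binary tree of strings. Leaf $I$ has input $\exp_\p z_I$, and every other string averages its two extensions and applies the activation. Under $\sigma_0$, the pre-activation of $I$ is $\y_I$. Let $\tau_I$ be a unit tangential vector at $\y_I$, and let $\zeta_{I\pm}=(D\exp_\p\circ D\log_\p)^*\tau_I$ be its pullback to the feature of $I\pm$. The vector $(D\exp_\p)^*\tau_I$ is orthogonal to $z_I$ and has length $s(\lambda^{\ell-h-1}\rho_h)$. So \eqref{eq:NLambda} shows that $|\zeta_{I\pm}|$ is a number $g_{h+1}(\lambda)$ that depends only on $h$ and $\lambda$, and that tends to $g_{h+1}$ as $\lambda\to1$. Fix $\lambda$ so that
\[
\Gamma:=\lambda^\ell\prod_hg_h(\lambda)>\Lambda(R)-\varepsilon .
\]
Apply Lemma~\ref{lem:twist} with each $L_{\y_I}$ equal to $\lambda$ times an isometry. For nonempty $I$, choose the isometry so that $L_{\y_I}^*\zeta_I=\lambda|\zeta_I|\tau_I$. At the root, let $\xi$ be the unit vector with $L_{\y_\emptyset}^*\xi=\lambda\tau_\emptyset$. If the averaging weights are omitted, backpropagating $\xi$ to any leaf gives a vector of length $\Gamma$.

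We now keep $\sigma$ and $\ell$ fixed and realize this computation on a regular graph. Label $i$ by the empty string. For each node of depth $h<\ell$ with label $I$, divide its children as evenly as possible between the labels $I+$ and $I-$. Let $U$ be the set of nodes of depth $\ell$. Give a node of $U$ with label $I$ the input $\exp_\p z_I$, and give all other nodes the input $\p$.

All features stay within distance $R$ of $\p$. In each average, the node itself, its parent and any imbalance between the labels have total weight $O(1/\Delta)$. By induction from the leaves, a node with label $I\in\{\pm1\}^h$ has a pre-activation within $O(1/\Delta)$ of $\y_I$ in layer $\ell-h-1$, uniformly over such nodes. The map $\sigma$ is smooth near these points, so the differentials along each root-to-leaf path converge uniformly to the idealized ones as $\Delta\to\infty$. Each $j\in U$ is reached by a unique walk of length $\ell$, and $\PP^\ell(i,U)\to1$. Therefore $\liminf_{\Delta\to\infty}\mathcal S_i(U)\ge\Gamma>\Lambda(R)-\varepsilon$.
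\end{proof}

\begin{proof}[Proof of (iii)]
In the infinite $\Delta$-regular tree, fix a bi-infinite path through $i$ and give its nodes alternating signs. For a node $z$ at distance $h$ from the path, let $\chi(z)=\pm\chi_h$, with the sign of the nearest node of the path, where
\[
\chi_0=1,\qquad \chi_{h+1}-\chi_h=\frac{4}{(\Delta-2)(\Delta-1)^h}.
\]
At every node, the differences of $\chi$ to the neighbors sum to zero, so $\PP\chi=\chi$. Moreover $\sup_h\chi_h=\Delta^2/(\Delta-2)^2$. With $a=\mu_\Delta R/\sqrt2$, the vectors $u_z=a(1,\chi(z))$ therefore have norm at most $R$.

Copy the inputs $\exp_\p u_z$ to the ball of radius $\ell$ around $i$ in the finite graph, and give all other nodes the input $\p$. Under $\sigma_0$, a node $z$ within distance $\ell-t$ of $i$ has feature $\exp_\p(\lambda^tu_z)$ after $t$ layers. Let $Y$ contain all pre-activations that affect $\x_i^{(\ell)}$, so that these features are the same under $\sigma$.

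Let $j$ be a node of the path at distance $\ell$ from $i$. On the unique walk of length $\ell$ from $j$ to $i$, the message in layer $t$ is $\lambda^ta(1,\pm1)$, and the average at the receiving node is $\lambda^ta(1,\mp1)$. These vectors are orthogonal. Thus $D\exp_\p\circ D\log_\p$ sends the unit radial vector to a tangential vector of length $s(\lambda^t\mu_\Delta R)$. At each of the $\ell$ distinct pre-activations on this walk, let $L_\y$ be $\lambda$ times an isometry that sends the tangential direction to the radial one. Then
\[
\|\J_{ij}\|_2\ge(\Delta+1)^{-\ell}\prod_{t<\ell}\lambda\,s(\lambda^t\mu_\Delta R),
\]
and taking $\lambda$ close to $1$ completes the proof.
\end{proof}

\end{document}
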